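# Optimal Iterated-Logarithm Regret for Incentivizing Agents with Dynamic Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform repeatedly matches $m$ agents to capacity-constrained incentives, and each agent's hidden state evolves according to the incentive it receives. Fiez, Sekar, Zheng and Ratliff (2018) gave an algorithm that, over $n$ epochs of linearly growing length, selects each sub-optimal edge $O(m^2\Delta^{-2}\log n)$ times, where $\Delta$ is a reward gap. In the same model, we reduce this to $\log^* n$ plus an explicit term that does not depend on $n$. The algorithm is efficient and needs no knowledge of the gaps, mixing times or horizon. A lower bound shows that it is optimal up to an additive constant. We also determine the optimal order for every nondecreasing sequence of epoch lengths, and the exact leading constant of the regret against the best feasible matching.

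## 1 INTRODUCTION

An incentive offered to a user earns an immediate reward, and it also changes how the user responds to later offers. A platform that cannot see these changes must hold an offer fixed for some time to learn its long-run value. When incentives are scarce, the experiments on different users must also be coordinated.

Fiez et al. (2018a) model this as a combinatorial bandit with hidden Markov states. A matching is held for $\tau_k=\tau_0+\zeta k$ iterations in epoch $k$, and its average reward is compared with that of the greedy matching on the stationary rewards. Their main theorem (Theorem 2) bounds the number $T_e(n)$ of epochs in which their algorithm, MG-EUCB, selects a sub-optimal edge $e$:

$$\mathbb E[T_e(n)]\le \frac{4m^2}{\Delta_*^2}\Big(\frac{\rho_*}{\sqrt{\tau_0}}+\sqrt{6\log n+4\log m}\Big)^2+2(1+\log n). \tag{1}$$

Here $\Delta_*$ and $\rho_*$ are the gap and mixing constant of the hardest edge.

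Logarithmic growth is optimal in classical bandits. In this model, however, a late epoch is much more informative than an early one and carries the same weight in the regret. We determine how much can be gained from this.

### 1.1 CONTRIBUTIONS AND ORGANIZATION

Let $\log^* n$ be the least number of applications of the natural logarithm that brings $n$ to at most $1$. After preliminaries (Section 2) and a stability lemma for greedy matchings (Section 3), we prove our main result in Section 4. With the same feedback, epoch lengths and benchmark as in (1), every edge outside the greedy matching satisfies

$$\mathbb E[T_e(n)]\le \log^* n+O\Big(\Big(1+\frac1\Delta\sqrt{\frac{\hat v}{m\zeta}}\Big)\log\frac{m\hat v}{\Delta}\Big).$$

Here $\hat v$ is a mixing bound of the kind MG-EUCB also requires. Thus $\log n$ becomes $\log^* n$, and its coefficient falls from order $m^2/\Delta^2$ to $1$. If $\hat v$ is wrong, only the additive term changes. We show that the leading term is exactly optimal, and that the $1/\Delta$ term is optimal in the worst case up to its logarithmic factor.

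Section 5 gives two extensions. For any nondecreasing epoch lengths, the optimal order is the number of steps the map $k\mapsto 2^{\tau_k}k$ takes to pass $n$. Against the best feasible matching, the optimal regret is $(\kappa+o(1))\log^* n$, where $\kappa$ is the value of a covering problem. Complete proofs are in Appendix B.

As in Fiez et al. (2018a), all bounds count epochs. We do not claim sub-logarithmic regret per iteration.

### 1.2 BACKGROUND AND RELATED WORK

To our knowledge, (1) is the best bound previously stated for this model. A companion paper (Fiez et al., 2018b) obtains logarithmic bounds for one agent, with epoch lengths tied to the number of plays of each arm.

For stationary semi-bandits, sharper coefficients of $\log n$ are known against the optimum (Kveton et al., 2015; Combes et al., 2015) and against the greedy solution (Lin et al., 2015). The lower bounds in that literature descend from Lai and Robbins (1985) and assume one sample per edge per round, so they do not apply to growing epochs.

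The closest recent work on hidden states is by Hira et al. (2026). They measure regret per iteration and obtain a logarithmic bound when the bias span is bounded in advance, and a nearly logarithmic one otherwise. All of these upper bounds grow at least logarithmically.

Several of our tools are borrowed:

- Alternating exploration and exploitation blocks were used for Markovian bandits by Liu et al. (2013).
- Concentration through the Poisson equation follows Glynn and Ormoneit (2002).
- Charging one bias span per switch is standard (Jaksch et al., 2010; Hira et al., 2026).
- Our lower bounds use the change-of-measure idea of Lai and Robbins (1985).
- Algorithm 2 follows the pattern of estimating, testing and falling back in Graves and Lai (1997).

Iterated logarithms have also appeared as numbers of adaptive rounds or batches (Agarwal et al., 2017; Jin et al., 2021). Here $\log^* n$ is the regret itself.

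## 2 PRELIMINARIES

There are $m\ge2$ agents and $m$ incentives, and $\mathcal P$ is the set of $m^2$ agent–incentive edges. Agent $a$ has a hidden state in a finite set, with an arbitrary initial value. In an iteration in which $e=(a,i)$ is played from state $\theta$, a reward in $[0,1]$ is drawn from a law $\mathcal T_e(\theta)$ with mean $\bar r_e(\theta)$. The state then moves according to an irreducible, aperiodic kernel $P_e$.

All draws use fresh randomness. An unmatched agent earns nothing, and its state moves by an arbitrary fixed kernel. We write $\mu_e$ for the mean of $\bar r_e$ under the stationary law of $P_e$.

In epoch $k$, a policy plays one matching $\alpha(k)$ for $\tau_k$ iterations. It observes only the time-averaged reward $\mathbf r_{e,k}$ of each $e\in\alpha(k)$. Except in Section 5.1, $\tau_k=\tau_0+\zeta k$ for positive integers $\tau_0,\zeta$.

Let $h_e$ be the function $\sum_{t\ge0}(P_e^t\bar r_e-\mu_e)$, shifted so that its minimum is zero. It satisfies the Poisson equation

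$$h_e=\bar r_e-\mu_e+P_eh_e. \tag{2}$$

Define the *bias span* $H=\max_{e,\theta}h_e(\theta)$, and put $v=1+2H$. The constants $C_{a,i}$ that MG-EUCB takes as input bound the absolute value of the series above. Hence $v\le1+4\max C_{a,i}$.

### 2.1 CAPACITATED MATCHING

The edges are partitioned into classes, each with a positive integer capacity. A matching is *feasible* if it respects all capacities. Single edges are feasible, as are subsets of feasible matchings. For weights $w$, write $w(M)=\sum_{e\in M}w_e$.

Fix a partition $B_1,\dots,B_p$ of $\mathcal P$ into nonempty feasible matchings, for example by repeatedly removing a maximal one. Then $m\le p\le m^2$. If no capacity binds, cyclic shifts give $p=m$.

### 2.2 TECHNICAL CHALLENGES

**Example 1 (The value of a late epoch).** Suppose rewards do not depend on the state. One play of an edge in epoch $k$ averages at least $k$ independent samples. An error of size $\Delta$ then has probability at most $2\exp(-2k\Delta^2)$. This suggests that the edge need not be checked again for exponentially many epochs. The main term in the confidence radius of MG-EUCB counts this play as a single sample.

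Two obstacles remain. First, a fixed tower of checking times would leave an early mistake uncorrected for exponentially long, so the waiting time must depend on the evidence. Second, epoch $k$ has a bias of up to $H/\tau_k$ per edge. Summing these biases separately would restore a $\log n$ term.

## 3 GREEDY OFFLINE MATCHING

Given $w\in[0,1]^{\mathcal P}$, the greedy algorithm scans the edges by decreasing weight, with fixed tie-breaking, and keeps each edge that preserves feasibility. Let $G(w)=\{g_1,g_2,\dots\}$ list the kept edges in order. Fiez et al. (2018a) show that this is a $1/3$-approximation.

For $e\notin G(w)$, let $j(e)$ be the least $j$ such that $\{g_1,\dots,g_j,e\}$ is infeasible. Define the *margin*

$$\gamma(w)=\min_{e\notin G(w)}\big(w_{g_{j(e)}}-w_e\big)\in[0,1].$$

The next lemma is a quantitative version of their Lemma 1.

**Lemma 1.** *If $\|w-w'\|_\infty=\epsilon<\gamma(w)/2$, then $G(w')=G(w)$ and $\gamma(w')\ge\gamma(w)-2\epsilon$.*

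Put $G^*=G(\mu)$ and $\Delta=\gamma(\mu)$. An edge becomes infeasible no later than its agent is matched, so $\Delta$ is at least the smallest of the gaps underlying (1). Unlike those gaps, it does not involve differences between two edges of $G^*$.

## 4 ONLINE MATCHING—BANDIT ALGORITHM

**Definition 1** (Fiez et al., 2018a). The regret of a policy is

$$R(n)=n\mu(G^*)-\mathbb E\sum_{k=1}^n\sum_{e\in\alpha(k)}\mathbf r_{e,k}.$$

Let $T_e(n)$ count the epochs $k\le n$ with $e\in\alpha(k)$. Let $U(n)$ count those with $\alpha(k)\ne G^*$.

### 4.1 REGRET DECOMPOSITION

Define the pseudo-regret $\bar R(n)=\mathbb E\sum_{k\le n}(\mu(G^*)-\mu(\alpha(k)))$. Call epoch $k$ a *switch* if $k=1$ or $\alpha(k)\ne\alpha(k-1)$. Bias is paid only at switches.

**Proposition 1.** *For every policy,*

$$|R(n)-\bar R(n)|\le mH\sum_{k=1}^n\frac{\mathbb P(k\text{ is a switch})}{\tau_k}.$$

*The same holds with any fixed matching in place of $G^*$.*

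### 4.2 MG-SC ALGORITHM AND ANALYSIS

**Algorithm 1: MatchGreedy-SweepCommit (MG-SC).** The input is any $\hat v\ge1$. Set $N_0=0$. Phase $j=1,2,\dots$ begins at the first unused epoch $k_j$.

1. Set $N_j=\max\{4N_{j-1},\tau_{k_j}\}$ and $d_j=\lceil N_j/\tau_{k_j}\rceil$.
2. *Sweep.* Play each of $B_1,\dots,B_p$ for $d_j$ consecutive epochs.
3. Let $\hat\mu_j$ be the vector of average rewards per iteration in this sweep, obtained by weighting the observations by their epoch lengths.
4. *Commit.* Play $G(\hat\mu_j)$ for the next $\ell_j$ epochs, where
$$\ell_j=\Big\lfloor m^{-2}\exp\Big(\tfrac14\gamma(\hat\mu_j)\sqrt{N_j/\hat v}\Big)\Big\rfloor .$$

Each phase needs one greedy computation.

**Theorem 1.** *Suppose $\Delta>0$. Put $V=\max\{v,\hat v\}$ and*

$$L=\log\frac{8m\sqrt V}{\Delta},\qquad K=L\Big(5+\frac{400}{\Delta}\sqrt{\frac V{p\zeta}}\Big),\qquad K'=8L\exp(v/\hat v).$$

*For every $n\ge1$ and $e\notin G^*$, MG-SC satisfies*

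$$\mathbb E[T_e(n)]\le\log^* n+K+K',\qquad \mathbb E[U(n)]\le p(\log^* n+K)+K'.$$

When $\hat v\ge v$, we have $K'\le22L$, which gives the bound in Section 1.1. With $\hat v=1$, the algorithm uses no prior information and still achieves $\log^* n+O(1)$.

*Proof sketch (full proof in B.3).* After an initial period, an accurate sweep is followed by a commitment of length exponential in $\sqrt{N_j}$. The next sweep then plays each edge once, and this can happen at most $\log^* n$ times. If a sweep returns the wrong matching, Lemma 1 bounds its margin by twice the estimation error. Long wrong commitments therefore require large errors, and their expected total length is bounded.

**Corollary 1.** *Let $\Gamma=\sum_{i=1}^p(\mu(G^*)-\mu(B_i))_+\le pm$. Under the assumptions of Theorem 1,*

$$R(n)\le\Gamma(\log^* n+K)+mK'+3pmH.$$

### 4.3 LOWER BOUNDS

Call an instance *regular* if its stationary rewards are distinct and less than $1$. Regular instances have $\Delta>0$.

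**Theorem 2.** *Let $\nu$ be regular and $e\notin G^*$. There is a regular instance $\nu'$, differing only in the rewards of $e$ and with no larger bias span, with the following property. For each $\beta\in(0,1)$ there is a constant $C$ such that, for all $1\le k_0\le n$, every policy with*

$$\mathbb E_{\nu'}[U(k)]\le k^\beta\qquad(k_0\le k\le n)$$

*satisfies*

$$\mathbb E_\nu[T_e(n)]\ge\log^* n-\log^*k_0-C.$$

Call a horizon-free policy *consistent* on an instance if $\mathbb E[U(k)]\le k^\beta$ for some $\beta<1$ and all large $k$. Every policy that is consistent on regular instances has $\mathbb E_\nu[T_e(n)]\ge\log^* n-O(1)$. So MG-SC is optimal up to an additive constant, on every regular instance and for all edges outside $G^*$ at once.

Knowing the horizon does not improve the leading term. Suppose horizon-dependent policies achieve $\mathbb E_{\nu'}[U(n)]=O(\log^* n)$. Taking $\beta=1/2$ and $k_0=\lceil(1+\mathbb E_{\nu'}[U(n)])^2\rceil$ gives $\mathbb E_\nu[T_e(n)]\ge(1-o(1))\log^* n$.

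For $\hat v=v$, our bound on $\mathbb E[U(n)]$ also contains a term of order $L\sqrt{pv/\zeta}/\Delta$. Apart from the factor $L$, it cannot be reduced in general.

**Proposition 2.** *Suppose there is one class, of capacity one, so that $p=m^2$. Let $\tau_0\le\zeta$, $H\ge1$, $0<\Delta\le1/4$ and $n=\lfloor\sqrt{pH/\zeta}/(4\Delta)\rfloor$. Every policy has $\mathbb E[U(n)]\ge n/4$ on some instance with margin $\Delta$ and bias span $H$.*

## 5 EXTENSIONS

### 5.1 ARBITRARY EPOCH LENGTHS

A platform may prefer epochs that grow more slowly. Let $(\tau_k)$ be any nondecreasing sequence of positive integers, and define

$$q_0=1,\qquad q_{i+1}=2^{\tau_{q_i}}q_i,\qquad \Phi(n)=\#\{i\ge0:q_i\le n\}.$$

**Theorem 3.**

*(a) Suppose $\Delta>0$ and $\hat v\ge v$. Run MG-SC with $\ell_j=\lfloor m^{-2}\exp(\gamma(\hat\mu_j)^2N_j/(64\hat v))\rfloor$. Then $\mathbb E[U(n)]=O(\Phi(n))$.*

*(b) Let $\nu,e,\nu'$ be as in Theorem 2. Every policy that is consistent on $\nu'$ has $\mathbb E_\nu[T_e(n)]=\Omega(\Phi(n))$.*

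The implied constants depend on the instance, and in (b) on the policy. The optimal order is therefore $\log n$ for constant epochs, $\log\log n$ for $\tau_k\asymp\log k$, and $\log^* n$ for $\tau_k\asymp k^s$ with any $s>0$.

### 5.2 COMPETING WITH THE OPTIMAL MATCHING

Return to linear epoch lengths. Let $\mathrm{OPT}(w)$ be the largest weight of a feasible matching. Define $R_{\rm opt}$ and $\bar R_{\rm opt}$ by replacing $\mu(G^*)$ with $\mathrm{OPT}(\mu)$, so that $R\le R_{\rm opt}$.

Some edges may now need no further checks. For $S\subseteq\mathcal P$, let $w^{S,u}$ equal $w$ on $S$ and the constant $u$ elsewhere. Define

$$\sigma(w,S)=\mathrm{OPT}(w^{S,1})-\mathrm{OPT}(w^{S,0})\ge0.$$

Call $S$ a *certificate* if $\sigma(\mu,S)=0$. In that case the best matching inside $S$ is optimal whatever the rewards outside $S$ are. The set $\mathcal P$ is always a certificate. Put

$$\kappa(\mu)=\min_{\mathcal F}\sum_{M\in\mathcal F}\big(\mathrm{OPT}(\mu)-\mu(M)\big),$$

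where $\mathcal F$ ranges over families of feasible matchings whose union is a certificate.

**Theorem 4.**

*(a) There is a horizon-free policy, knowing only the constraints, such that on every instance*
$$R_{\rm opt}(n)\le\kappa(\mu)\log^* n+O\big(\log(2+\log^* n)\big).$$

*(b) Suppose that on each instance a horizon-free policy has $R_{\rm opt}(k)\le k^\beta$ for some $\beta<1$ and all large $k$. Then on every instance with a unique optimal matching,*
$$\liminf_{n\to\infty}\frac{R_{\rm opt}(n)}{\log^* n}\ge\kappa(\mu).$$

The policy in (a) uses exhaustive search and is not polynomial-time. In contrast with the constant of Graves and Lai (1997), $\kappa$ involves no information divergences.

For a regular instance with one class of capacity one, greedy is optimal and $\mathcal P$ is the only certificate. Then $\kappa=\Gamma$, so the coefficient in Corollary 1 is exact.

## 6 CONCLUSION

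With linearly growing epochs, $\log^* n\pm O(1)$ selections of each edge outside the greedy matching are necessary and sufficient on regular instances. For other nondecreasing schedules the optimal order is $\Phi(n)$. We leave open the logarithmic factor in the additive term of Theorem 1 and the second-order term in Theorem 4.

## A NOTATIONAL TABLE

| notation | meaning |
|---|---|
| $\mu_e$ | stationary reward of edge $e$ |
| $H,\ v,\ \hat v$ | bias span, $1+2H$, and the algorithm's guess for $v$ |
| $B_1,\dots,B_p$ | partition of $\mathcal P$ into feasible matchings |
| $G(w),\ \gamma(w)$ | greedy matching and its margin |
| $G^*,\ \Delta$ | $G(\mu)$ and $\gamma(\mu)$ |
| $k_j,\ N_j,\ d_j,\ \ell_j$ | first epoch, sample size, plays per edge and commitment length of phase $j$ |
| $T_e(n),\ U(n)$ | numbers of epochs containing $e$, and differing from $G^*$ |

## B PROOFS

Throughout, "the past" includes the hidden states up to the current time.

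### B.1 PROOF OF LEMMA 1

For $e\notin G(w)$ and $i\le j(e)$,

$$w'_{g_i}-w'_e\ge\gamma(w)-2\epsilon>0. \tag{3}$$

Scan the edges in the order given by $w'$. We show by induction that the kept edges are exactly the scanned members of $G(w)$. A member of $G(w)$ is kept because subsets of $G(w)$ are feasible. Any other edge $e$ comes after $g_1,\dots,g_{j(e)}$ by (3), and is therefore rejected. Thus $G(w')=G(w)$.

In this scan, $e$ becomes infeasible no later than the last of $g_1,\dots,g_{j(e)}$ is kept. The edge that first makes it infeasible therefore has weight at least $\min_{i\le j(e)}w'_{g_i}$. Now (3) gives the bound on $\gamma(w')$. ∎

### B.2 PROOF OF PROPOSITION 1

Suppose $e$ is played in iteration $t$ from state $\theta_t$, with reward $r_t$. By (2),

$$\mathbb E[r_t-\mu_e+h_e(\theta_{t+1})\mid\text{past}]=h_e(\theta_t). \tag{4}$$

Let $x_{e,k}\in[0,H]$ be $h_e$ evaluated at the state of $e$'s agent at the start of epoch $k$. Summing (4) within epochs gives

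$$\bar R(n)-R(n)=\mathbb E\sum_{k\le n}\sum_{e\in\alpha(k)}\frac{x_{e,k}-x_{e,k+1}}{\tau_k}.$$

On a maximal run $k,\dots,k'$ of one matching, each of its edges contributes

$$\frac{x_{e,k}}{\tau_k}-\Big[\sum_{l=k+1}^{k'}x_{e,l}\Big(\frac1{\tau_{l-1}}-\frac1{\tau_l}\Big)+\frac{x_{e,k'+1}}{\tau_{k'}}\Big].$$

The first term and the bracket both lie in $[0,H/\tau_k]$. Each run begins with a switch and has at most $m$ edges, which proves the bound. The benchmark cancels in $\bar R-R$, so its choice is irrelevant. ∎

### B.3 PROOFS OF THEOREM 1 AND COROLLARY 1

**Lemma 2.** *Suppose $e$ is about to be played for $N$ consecutive iterations, where $N$ is determined by the past. Let $\hat\mu_e$ be the average reward over them. For $x>0$,*

$$\mathbb P(|\hat\mu_e-\mu_e|\ge x\mid\text{past})\le3\exp(-Nx^2/(4v)).$$

*Proof.* We may assume $x\le1$. Put $\lambda=x/(2v)\le1/2$, $X_t=r_t-\mu_e\in[-1,1]$ and $h_t=h_e(\theta_t)$. Since $\exp(\lambda X_t)\le1+\lambda X_t+\lambda^2\le1+2\lambda$,

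$$\exp(\lambda X_t)(1+\lambda h_{t+1})\le1+\lambda(X_t+h_{t+1})+\lambda^2v.$$

By (4), the conditional mean of the right side is $1+\lambda h_t+\lambda^2v\le(1+\lambda h_t)\exp(\lambda^2v)$. Iterating, and using $0\le h_t\le H$, gives

$$\mathbb E\Big[\exp\Big(\lambda\sum_tX_t\Big)\,\Big|\,\text{past}\Big]\le(1+\lambda H)\exp(N\lambda^2v).$$

As $\lambda H\le1/4$, Markov's inequality bounds the upper tail by $\frac54\exp(-Nx^2/(4v))$. For the lower tail, replace $(X_t,h_t)$ by $(-X_t,H-h_t)$. ∎

**Proof of Theorem 1.** Let the algorithm run forever. Define

$$A=\frac{8\sqrt V}\Delta,\qquad z_j=\frac{\sqrt{N_j}}A,\qquad \epsilon_j=\|\hat\mu_j-\mu\|_\infty,\qquad Y_j=\epsilon_j\sqrt{N_j/v}.$$

Then $L=\log(mA)\ge\log16$, $z_1\ge1/A$ and $z_{j+1}\ge2z_j$. Write $\mathbb P_j,\mathbb E_j$ for conditioning on the past at the start of phase $j$, which determines $z_j$ and the whole sweep schedule.

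Each edge receives at least $N_j$ consecutive iterations in sweep $j$. Lemma 2 and a union bound give

$$\mathbb P_j(Y_j\ge y)\le3m^2\exp(-y^2/4). \tag{5}$$

Since $\epsilon_j\ge\Delta/4$ implies $Y_j\ge2z_j$,

$$\mathbb P_j(\epsilon_j\ge\Delta/4)\le3m^2\exp(-z_j^2). \tag{6}$$

Let $D(n)=\sum_{j:k_j\le n}d_j$ and $W=\sum_j\ell_j\mathbf 1\{G(\hat\mu_j)\ne G^*\}$. Each edge lies in exactly one $B_i$, so

$$T_e(n)\le D(n)+W\quad(e\notin G^*),\qquad U(n)\le pD(n)+W. \tag{7}$$

It suffices to show that $\mathbb E W\le K'$ and $\mathbb E D(n)\le\log^* n+K$.

*Step 1: wrong commitments.* Suppose $G(\hat\mu_j)\ne G^*$. Applying Lemma 1 in both directions gives $\Delta\le2\epsilon_j$ and $\gamma(\hat\mu_j)\le2\epsilon_j$. The first inequality implies $Y_j\ge4z_j$. By the second, the exponent in $\ell_j$ is at most

$$\frac{Y_j}2\sqrt{\frac v{\hat v}}\le\frac v{\hat v}+\frac{Y_j^2}{16}\le\frac v{\hat v}+\frac{Y_j^2}8-z_j^2.$$

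By (5), $\mathbb E_j\exp(Y_j^2/8)\le1+3m^2\int_1^\infty u^{-2}\,du\le4m^2$. Hence

$$\mathbb E W\le4\exp(v/\hat v)\,\mathbb E\sum_j\exp(-z_j^2).$$

At most $1+\log_2A\le L/\log2$ phases have $z_j<1$. The others contribute at most $\sum_{i\ge0}\exp(-4^i)<1$. The sum is therefore at most $2L$, and $\mathbb EW\le K'$.

*Step 2: sweeps after good phases.* We have $d_1=1$, and we charge $d_{j+1}$ to phase $j$. Call phase $j$ *good* if $\epsilon_j<\Delta/4$ and $z_j\ge8L$.

In a good phase, Lemma 1 gives $\gamma(\hat\mu_j)\ge\Delta/2$, so the exponent in $\ell_j$ is at least $z_j$. Using $z_j\ge8L>22$,

$$\tau_{k_{j+1}}\ge k_{j+1}\ge\ell_j+1\ge m^{-2}\exp(z_j)\ge A^2\exp(z_j/2)\ge4A^2z_j^2=4N_j. \tag{8}$$

Thus $N_{j+1}=\tau_{k_{j+1}}$, $d_{j+1}=1$ and $z_{j+1}\ge\exp(z_j/4)$.

Let $j_1<\dots<j_r$ be the good phases with $k_{j+1}\le n$, and put $y_i=z_{j_i}/8\ge\log16$. Then $y_{i+1}\ge\exp(2y_i)/8\ge\exp(y_i)$. If $r\ge1$, then (8) also gives $n\ge\exp(y_r)$, so the $r$-fold logarithm of $n$ exceeds $1$. Good phases are therefore charged $r\le\log^* n$ in total.

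*Step 3: the remaining sweeps.* Summing $\tau_{i+1}^2-\tau_i^2\ge2\zeta\tau_i$ gives $\tau_k^2\ge2\zeta\sum_{i<k}\tau_i$. Sweep $j$ lasts at least $pN_j$ iterations, so

$$\tau_{k_{j+1}}\ge\sqrt{2\zeta pN_j}. \tag{9}$$

With $\omega=A/\sqrt{p\zeta}$, it follows that

$$d_{j+1}\le1+4N_j/\tau_{k_{j+1}}\le1+3\omega z_j. \tag{10}$$

At most $1+\log_2(8LA)\le4L$ phases have $z_j<8L$, and their values $z_j$ sum to at most $16L$. They are charged at most $4L+48\omega L$.

For $z\ge8L$ we have $m^2\le\exp(z)$ and $9z^2\exp(z-z^2)\le1$. By (6) and (10), the other phases that are not good have expected total charge at most

$$\mathbb E\sum_{j:z_j\ge8L}3m^2\exp(-z_j^2)(1+3\omega z_j)\le(1+\omega)\,\mathbb E\sum_{j:z_j\ge8L}\frac1{z_j}\le1+\omega.$$

Adding $d_1$ and all the charges gives

$$\mathbb ED(n)\le\log^* n+5L+49\omega L\le\log^* n+K.\qquad∎$$

**Proof of Corollary 1.** Sweeps and wrong commitments give $\bar R(n)\le\Gamma\,\mathbb ED(n)+m\,\mathbb EW$. Each phase has at most $p+1$ switches. By (9), $p\ge2$ and $N_j\ge4^{j-1}$, we have $\tau_{k_j}\ge2^{j-1}$. Proposition 1 therefore adds at most $2(p+1)mH\le3pmH$. ∎

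### B.4 PROOFS OF THEOREM 2 AND PROPOSITION 2

Given an instance $\nu$, a set $S\subseteq\mathcal P$ and $\eta\in(0,1)$, define $\nu^{S,\eta}$ as follows. Each reward from an edge outside $S$ is independently kept with probability $\eta$ and otherwise replaced by $1$. For such an edge, the stationary reward becomes $1-\eta+\eta\mu_e$ and the bias function becomes $\eta h_e$.

Let $Z_S(k)$ be the number of individual rewards drawn from edges outside $S$ in the first $k$ epochs. Let $I_S(k)$ count the epochs $l\le k$ with $\alpha(l)\subseteq S$.

**Lemma 3.** *Let the epoch lengths be arbitrary, $\beta\in(0,1)$, and $c=\min\{1,(1-\beta)/(2\log(1/\eta))\}$. If $\mathbb E_{\nu^{S,\eta}}I_S(k)\le k^\beta$, then*

$$\mathbb P_\nu(Z_S(k)\le c\log k)\le2k^{-(1-\beta)/2}.$$

*Proof.* Run the policy on both instances with the same randomness. Use an additional independent sequence of coins to decide which successive rewards outside $S$ are kept.

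Let $F$ be the event $Z_S(k)\le c\log k$ in the run on $\nu$. Independently of $F$, the first $\lfloor c\log k\rfloor$ coins all say "keep" with probability at least $k^{-(1-\beta)/2}$. When both events occur, the two runs agree through epoch $k$, and $I_S(k)\ge k-\log k\ge k/2$. Hence

$$k^\beta\ge(k/2)\,k^{-(1-\beta)/2}\,\mathbb P_\nu(F).\qquad∎$$

For an integer $u_1\ge9$, set $u_{i+1}=\lceil\exp(u_i^3)\rceil$. Call $(u_i,u_{i+1}]$ the $i$-th *window*. Note that $\sum_i1/u_i\le1$.

**Lemma 4.** *At least $\log^* n-\log^*u_1-2$ windows end by epoch $n$. Moreover, for linear epoch lengths there is $\bar u=\bar u(m,\tau_1,\eta,\beta)$ such that, if $u_i\ge\bar u$ and $\mathbb E_{\nu^{S,\eta}}I_S(u_{i+1})\le u_{i+1}^\beta$, then*

$$\mathbb P_\nu(\alpha(k)\subseteq S\text{ throughout window }i)\le1/u_i.$$

*Proof.* We have $\log(u_{i+1}^4)\le4u_i^3+4\le u_i^4$ and $\log(u_1^4)\le u_1$. By induction, $\log^*(u_i^4)\le\log^*u_1+i$. If exactly $J$ windows end by $n$, then $n<u_{J+2}$, which proves the first claim.

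On the event in the second claim, $Z_S(u_{i+1})\le m\sum_{k\le u_i}\tau_k\le m\tau_1u_i^2$. For large $u_i$ this is at most $cu_i^3\le c\log u_{i+1}$. Lemma 3 bounds its probability by $2\exp(-(1-\beta)u_i^3/2)$, which is at most $1/u_i$ for large $u_i$. ∎

**Proof of Theorem 2.** Take $S=\mathcal P\setminus\{e\}$, $\eta=(1-\max_f\mu_f)/2$ and $\nu'=\nu^{S,\eta}$. Under $\nu'$, edge $e$ has the strictly largest stationary reward, and this reward is less than $1$. So $\nu'$ is regular and its greedy matching contains $e$. In particular, $I_S(k)\le U(k)$ under $\nu'$.

Start the windows at $u_1=\max\{9,\lceil\bar u\rceil,k_0\}$. By Lemma 4, under $\nu$ each window $i$ ending by $n$ contains a play of $e$ with probability at least $1-1/u_i$. Summing gives

$$\mathbb E_\nu T_e(n)\ge\log^* n-\log^*u_1-3.$$

The theorem follows with $C=3+\log^*\max\{9,\lceil\bar u\rceil\}$. ∎

**Proof of Proposition 2.** We use the averaging argument of Auer et al. (2002), with slow two-state chains as in Jaksch et al. (2010). States lie in $\{0,1\}$ and start at $0$. The reward equals the state. When $e$ is played, the state is redrawn from $\mathrm{Bernoulli}(\mu_e)$ with probability $1/H$ and is otherwise unchanged. Unmatched agents do not move. Then $h_e(\theta)=H\theta$.

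Let $\nu_0$ have all means $1/2$, and let $\nu_e$ raise $\mu_e$ to $1/2+\Delta$. The instance $\nu_e$ has greedy matching $\{e\}$ and margin $\Delta$. Let $t_e$ be the number of iterations spent on $e$ in $n$ epochs.

Consider complete histories, including all redraws. By the chain rule, their divergence from $\nu_0$ to $\nu_e$ is

$$\frac{\mathbb E_{\nu_0}t_e}H\,\mathrm{kl}\big(\tfrac12,\tfrac12+\Delta\big)\le\frac{4\Delta^2\,\mathbb E_{\nu_0}t_e}H.$$

Since $\sum_et_e\le2\zeta n^2\le pH/(8\Delta^2)$, the average divergence over $e$ is at most $1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. Therefore

$$\frac1p\sum_e\mathbb E_{\nu_e}T_e(n)\le\frac np+\frac n2\le\frac{3n}4.$$

Under $\nu_e$ we have $U(n)=n-T_e(n)$, and the claim follows. ∎

### B.5 PROOF OF THEOREM 3

For integers $x\ge0$, put $f(x)=\tau_{2^x}$. Let $x_i=\log_2q_i$, so that $x_{i+1}=x_i+f(x_i)$. Exactly $\Phi(n)$ of the blocks $[x_i,x_{i+1})$ meet $[0,\log_2n]$. As $f$ is nondecreasing, the sum of $1/f$ over the integers of a block is at most $1$. Hence

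$$\sum_{0\le x\le\log_2n}\frac1{f(x)}\le\Phi(n). \tag{11}$$

**(a)** We use the notation of B.3, with $V=\hat v$. Statements (5)–(7) and the first inequality in (10) hold for any nondecreasing schedule. In a wrong commitment the new exponent is at most $Y_j^2/16$, so Step 1 gives $\mathbb EW\le8L$.

A phase that is not good is charged at most $1+4A^2z_j^2$. At most $4L$ phases have $z_j<8L$, and (6) controls the rest. Their expected total charge is therefore $O(1)$.

Put $c_0=1/(8A^2)$. In a good phase, let $y_j=\lfloor c_0N_j\rfloor=\lfloor z_j^2/8\rfloor$, so that $y_j\ge c_0N_j/2$. The exponent in $\ell_j$ is at least $z_j^2/4$, which gives

$$k_{j+1}\ge m^{-2}\exp(z_j^2/4)\ge2^{y_j}.$$

Consequently,

$$N_{j+1}\ge\tau_{k_{j+1}}\ge f(y_j),\qquad d_{j+1}\le1+\frac{8y_j}{c_0f(y_j)}.$$

Consider the good phases with $k_{j+1}\le n$. They all have $y_j\le\log_2n$. For two of them with $j<j'$, we have $y_{j'}\ge4y_j$ and $y_{j'}\ge c_0f(y_j)/2$. Hence $y_{j'}-y_j\ge c_0f(y_j)/4$. A block thus contains at most $1+4/c_0$ of the $y_j$, and there are $O(\Phi(n))$ such phases.

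The intervals $(y_j/2,y_j]$ are disjoint, and each contains at least $y_j/2$ integers. By (11), $\sum_jy_j/f(y_j)\le2\Phi(n)$. Thus $\mathbb ED(n)=O(\Phi(n))$, and (7) completes the proof.

**(b)** Take $S=\mathcal P\setminus\{e\}$. By consistency, Lemma 3 applies at $k=2^x$ for all large $x$, and its bounds are summable in $x$. So there are positive integers $C,X$ such that, with $\nu$-probability at least $1/2$,

$$Z_S(2^x)>x/C\quad\text{for all integers }x\ge X.$$

On this event, $e$ is played in infinitely many epochs $s_1<s_2<\cdots$. For $r\ge0$, put $w_r=X+C\sum_{i\le r}\tau_{s_i}$. Then $Z_S(2^{w_r})>\sum_{i\le r}\tau_{s_i}$, so $s_{r+1}\le2^{w_r}$. It follows that $w_{r+1}\le w_r+Cf(w_r)$.

Since $x_X\ge X$ and $x_{i+C}\ge x_i+Cf(x_i)$, induction gives $w_r\le x_{X+Cr}$. Hence $s_{r+1}\le n$ whenever $X+Cr<\Phi(n)$. We conclude that $\mathbb E_\nu T_e(n)\ge(\Phi(n)-X)/(2C)$. ∎

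### B.6 PROOF OF THEOREM 4

In the sup norm, $\mathrm{OPT}$ is $m$-Lipschitz. So $\sigma(w,S)$ is $2m$-Lipschitz in $w$, and it depends only on the weights in $S$. Also, $\mathrm{OPT}(w^{S,0})$ is the largest weight of a feasible matching inside $S$.

**(a)** Redefine $k_1=100m^2$ and $k_{j+1}=\lceil\exp(\sqrt{k_j})\rceil\ge2k_j$. *Stage* $j$ consists of the epochs in $[k_j,k_{j+1})$. The numbers $y_j=\sqrt{k_j}/4\ge5$ satisfy $y_{j+1}\ge\exp(y_j)$, so at most $\log^* n$ stages begin by epoch $n$.

**Algorithm 2.** Play any fixed matching before epoch $k_1$. In stage $j$:

1. If $j\in\{1,2,4,\dots\}$, take $\mathcal F=\{B_1,\dots,B_p\}$. Otherwise, consider the families of at most $m^2$ feasible matchings with $\sigma(\tilde\mu,\bigcup\mathcal F)\le2m/j$. Take one that minimizes $\sum_{M\in\mathcal F}(\mathrm{OPT}(\tilde\mu)-\tilde\mu(M))$.
2. Play each member of $\mathcal F$ for one epoch. Put $S=\bigcup\mathcal F$, and let $\hat\mu$ hold the latest observations on $S$. If $j$ is a power of two, store $\tilde\mu=\hat\mu$.
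3. If $\sigma(\hat\mu,S)>2m/j$, play each $B_i$ for one epoch, update $\hat\mu$, and put $S=\mathcal P$.
4. For the rest of the stage, play a feasible $\hat M\subseteq S$ that maximizes $\hat\mu$.

The family $\{B_1,\dots,B_p\}$ is always admissible in step 1. Steps 2 and 3 take at most $2m^2$ epochs, so they fit in the stage.

Let $E_j$ be the event that every observation in steps 2 and 3 is within $1/(2j)$ of its stationary reward. By Lemma 2, $\mathbb P(E_j^c)\le6m^3\exp(-k_j/(16vj^2))$. Since $\sqrt{k_j}/j^2\to\infty$,

$$\sum_jk_{j+1}\mathbb P(E_j^c)<\infty. \tag{12}$$

Below, "large $j$" means larger than a constant depending only on the instance.

*Step 4 has no cost on $E_j$ for large $j$.* The final set $S$ has $\sigma(\hat\mu,S)\le2m/j$. On $E_j$, therefore,

$$\mathrm{OPT}(\mu)\le\mathrm{OPT}(\mu^{S,1})\le\mathrm{OPT}(\hat\mu^{S,1})+\frac m{2j}\le\hat\mu(\hat M)+\frac{5m}{2j}\le\mu(\hat M)+\frac{3m}j.$$

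There are finitely many matchings, so $\hat M$ is optimal for large $j$.

*Steps 2 and 3 usually cost $\kappa$.* Suppose $j$ is not a power of two, and let $j'>j/2$ be the preceding power of two. On $E_{j'}$ we have $\|\tilde\mu-\mu\|_\infty\le1/j$. Every certificate then passes the test in step 1, and every set $S$ that passes has $\sigma(\mu,S)\le4m/j$. For large $j$, the sets that pass are thus exactly the certificates.

Some family attaining $\kappa$ has at most $m^2$ members, because redundant members can be dropped. The estimated cost of each admissible family is within $2m^3/j$ of its true cost. There are finitely many families, so for large $j$ the chosen one has true cost $\kappa$. If $E_j$ also holds, then $\sigma(\hat\mu,S)\le m/j$ and step 3 is skipped.

Steps 2 and 3 never cost more than $2m^3$. So for large $j$ that is not a power of two, stage $j$ adds to $\bar R_{\rm opt}$ at most

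$$\kappa+mk_{j+1}\mathbb P(E_j^c)+2m^3\mathbb P(E_{j'}^c).$$

For a large power of two, it adds at most $2m^3+mk_{j+1}\mathbb P(E_j^c)$. Each $j'$ serves fewer than $j'\le k_{j'+1}$ stages, so (12) bounds the sum of all the probability terms. Therefore

$$\bar R_{\rm opt}(n)\le\kappa\log^* n+O(\log(2+\log^* n)).$$

Each stage has at most $2m^2+1$ switches and $\sum_j1/k_j<\infty$. Proposition 1 thus adds only $O(1)$.

**(b)** For each $S$ that is not a certificate, put $s=\sigma(\mu,S)\in(0,m]$ and $\eta=s/(2m)$. Under $\nu^{S,\eta}$, the optimal value is at least $\mathrm{OPT}(\mu^{S,1})-s/2$. Every matching inside $S$ has value at most $\mathrm{OPT}(\mu^{S,0})$, and so has gap at least $s/2$. By Proposition 1, on that instance,

$$\tfrac s2\,\mathbb E I_S(k)\le\bar R_{\rm opt}(k)\le R_{\rm opt}(k)+O(\log k).$$

There are finitely many sets $S$. Hence one $\beta<1$ and one large $u_1$ make Lemma 4 applicable to all of them in every window.

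Under $\nu$, the edges played in window $i$ therefore form a certificate with probability at least $1-2^{m^2}/u_i$. When they do, the gaps of the matchings played in that window sum to at least $\kappa$. Summing over windows gives

$$\bar R_{\rm opt}(n)\ge\kappa\log^* n-O(1).$$

Let $\delta>0$ be the gap between the unique optimal matching and the next best. Each switch after epoch $1$ enters or leaves a sub-optimal matching. The expected number of such switches is thus at most $2\bar R_{\rm opt}(n)/\delta$. Splitting the sum in Proposition 1 at a fixed epoch $k'$ gives

$$R_{\rm opt}(n)\ge\Big(1-\frac{2mH}{\delta k'}\Big)\bar R_{\rm opt}(n)-mHk'.$$

Take $k'>2mH/\delta$, divide by $\log^* n$, let $n\to\infty$, and then let $k'\to\infty$. ∎
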